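# The effect of intrinsic dimension on the tightness of the Bhattacharyya bound for projected quadratic discriminant classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Guarantees for Quadratic Discriminant Analysis (QDA) after dimensionality reduction usually pass through the Bhattacharyya distance δ. We ask how much δ reveals about the Bayes error, and whether the intrinsic dimension changes the answer. We first determine the exact range of the Bayes error, given δ and a bound τ on the relative difference of the class covariances. The lower end has two phase transitions: when τ is unrestricted, the easiest classes differ only in their means for δ ≤ 1/2, only in one variance for δ ≥ 1.147…, and in both in between. We then show that a random projection to k dimensions, applied to data of effective rank r, asymptotically confines the error to the range with τ = k/r, and to no smaller one. The worst-case expected gap between the projected error and the equal-covariance formula Φ(−√(2δ)) has order exactly 1/k + k/r for k ≤ r. Principal component analysis has no such property.

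**Keywords** Quadratic discriminant analysis · Bhattacharyya bound · Random projection · Effective rank

## 1 Introduction

High-dimensional data are often projected to a few dimensions before they are classified. The cost of this step tends to depend on an intrinsic dimension of the data rather than on the number of features.

Palias and Kabán [1] studied this effect for QDA under Gaussian random projection, random orthogonal projection and principal component analysis (PCA). The Bayes error of QDA has no closed form, so they bounded the Bhattacharyya distance of the projected classes. They noted that the error may vary considerably beneath the resulting bound, and examined this variation by simulation.

Our goal is to determine that variation exactly. *Given the projected Bhattacharyya distance, which Bayes errors are possible, and how does the answer depend on the intrinsic dimension?*

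Section 2 gives the model and related work. Section 3 contains the results, and Sect. 4 gives examples showing that the random projection results cannot be improved. Section 5 concludes.

## 2 Background

### 2.1 The QDA model

There are two equally likely classes $\mathcal N(\mu_0,\Sigma_0)$ and $\mathcal N(\mu_1,\Sigma_1)$ on $\mathbb R^d$, with known parameters, positive definite covariances and densities $p_0,p_1$. Put $\Sigma=(\Sigma_0+\Sigma_1)/2$ and $\Delta=(\Sigma_1-\Sigma_0)/2$. The Bayes error and the Bhattacharyya distance are
$$\mathcal E=\tfrac12\int\min(p_0,p_1),\qquad \delta=-\log\int\sqrt{p_0p_1}.$$
If $\Sigma_0=\Sigma_1$, then $\mathcal E=\Phi(-\sqrt{2\delta})$, where $\Phi$ is the standard normal distribution function.

**Theorem 1** (Bhattacharyya bounds [2]) *For any two distributions,*
$$\tfrac12\big(1-\sqrt{1-e^{-2\delta}}\big)\le\mathcal E\le\tfrac12e^{-\delta}.$$

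**Definition 1** The *effective rank* is $r=\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)$. The *contrast* $\xi\in[0,1)$ is the least number with $-\xi\Sigma\preceq\Delta\preceq\xi\Sigma$.

### 2.2 Related work

Theorem 1 is optimal over all distributions [3], and variants based on other means appear in [4]. For Gaussian classes, Lee and Choi [5] fitted an empirical relation between $\mathcal E$ and $\delta$. Hjort [6] compared $\mathcal E$ numerically with a normal tail.

The closest rigorous results concern the total variation distance $1-2\mathcal E$ between Gaussians. The closed-form upper and lower estimates in [7, 8] differ by factors above 100, while [9] approximates the distance algorithmically for a given pair. The sharp $L^1$–$L^2$ upper bound for Gaussian chaos in [10] corresponds to the equal-means, $\delta\to0$ limit of our lower bound.

Dasgupta [11] showed that random projection makes Gaussian clusters more spherical. Unsupervised projections are compared through the Bhattacharyya overlap in [12], and asymptotic formulae for sketched covariances are given in [13]. Like [1], these works do not determine the gap between the overlap and the error.

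Our extremal argument adapts a device of Székely and Bakirov [14], also used by Hallman [15]. It expresses derivatives through the density of a quadratic form with exponential variables added. Bounding a Fourier integral by its modulus, and treating a dominant coordinate separately, follows Haagerup [16]. The threshold $k/r$ rests on Gordon's inequality [17].

### 2.3 Our contributions

1. We find the exact range of the Bayes error at each Bhattacharyya distance and each bound on the contrast, with its two phase transitions (Theorem 2).
2. We determine the effect of the effective rank on this range.
   - Under random projection, the bound on the contrast becomes $k/r$ (Theorem 3).
   - The worst-case expected deviation from $\Phi(-\sqrt{2\delta})$ has order $1/k+k/r$ (Theorem 4).
   - Under PCA, a large effective rank imposes no restriction (Proposition 2).

## 3 Results

**Notation 1** For a full-rank $M\in\mathbb R^{k\times d}$ with $k\le d$, the quantities $\mathcal E_M,\delta_M,\xi_M$ refer to the classes mapped by $M$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $C$ for absolute constants and $C_\epsilon$ for constants depending only on $\epsilon$. Finally,
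$$w(x)=-\tfrac14\log(1-x^2),\qquad \bar x(\delta)=\sqrt{1-e^{-4\delta}},\qquad A(x)=\frac{\operatorname{artanh}x}{x},$$
so that $w(\bar x(\delta))=\delta$.

We begin with a normal form. An affine map turns the density proportional to $\sqrt{p_0p_1}$ into $\mathcal N(0,I)$. The two precision matrices then sum to $2I$, so after a rotation
$$p_0,\,p_1\ \propto\ \prod_i\exp\{-(1\pm x_i)y_i^2/2\mp\beta_iy_i\}.$$
The $x_i$ are the eigenvalues of $\Sigma^{-1}\Delta$, so $\xi=\max_i|x_i|$. Put $m_i=\beta_i^2/(2(1-x_i^2))$. Every list of pairs $(x_i,m_i)\in(-1,1)\times[0,\infty)$ occurs.

For imaginary $z$, let $\rho(z)=\int p_0^{(1-z)/2}p_1^{(1+z)/2}$. A Gaussian integral gives
$$\log\rho(z)=-\sum_i\Big[w(x_i)+\tfrac12\log(1-x_iz)+\tfrac z2\operatorname{artanh}x_i+m_i\frac{1-z^2}{1-x_iz}\Big].\tag{1}$$
The first three terms in brackets vanish at $x_i=0$, and their sum has $x_i$-derivative $w'(x_i)(1-z^2)/(1-x_iz)$. Hence
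$$\rho(z)=\exp\Big\{-(1-z^2)\int\frac{\nu(dy)}{1-yz}\Big\},\tag{2}$$
where coordinate $i$ contributes to the measure $\nu$ the density $|w'|$ between $0$ and $x_i$, and an atom of mass $m_i$ at $x_i$. The total mass of $\nu$ is $\delta$.

With $\ell=\frac12\log(p_1/p_0)$, we have $\min(p_0,p_1)=\sqrt{p_0p_1}\,e^{-|\ell|}$. The Fourier representation of $e^{-|\ell|}$ yields
$$\mathcal E=\frac1{2\pi}\int_{\mathbb R}\frac{\rho(it)}{1+t^2}\,dt.\tag{3}$$

### 3.1 QDA under an arbitrary projection

Two families of classes turn out to be extremal.

For $0\le x\le\bar x(\delta)$, let $E_1(\delta,x)$ be the error of the univariate pair with parameters $x$ and $m=\delta-w(x)$. Thus $E_1(\delta,0)=\Phi(-\sqrt{2\delta})$. For $x>0$ the classes can be taken as $\mathcal N\big(\frac{\theta}{1\pm x},\frac1{1\pm x}\big)$, and class 0 is predicted on $[-b,b]$, where
$$\theta^2=2m(1-x^2)/x^2,\qquad b^2=A(x)+\theta^2+2m.\tag{4}$$
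So $E_1$ is explicit in terms of $\Phi$.

For $0\le x\le\bar x(\delta/2)$, let $E_2(\delta,x)$ be the error of the bivariate pair with parameters $(\pm x,\ \delta/2-w(x))$:
$$E_2(\delta,x)=\frac1{2\pi}\int_{\mathbb R}\sqrt{\frac{1-x^2}{1+x^2t^2}}\,\exp\Big\{-(\delta-2w(x))\frac{1+t^2}{1+x^2t^2}\Big\}\frac{dt}{1+t^2}.$$

Let $x_c\approx0.9949$ solve $A(x_c)=3$, and put $\delta_c=w(x_c)\approx1.147$. Define $x^*(\delta)=0$ for $\delta\le1/2$, and $x^*(\delta)=\bar x(\delta)$ for $\delta\ge\delta_c$. In between, $x=x^*(\delta)$ is given parametrically, for $s>0$, by
$$q=s\coth s-1,\qquad A(x)+\frac q{1-x^2}=\frac{s^2}q,\qquad \delta=w(x)+\frac{qx^2}{2(1-x^2)}.\tag{5}$$
Step 4 below shows that this is well defined. For $\tau\ge0$, set
$$L(\delta,\tau)=E_1\big(\delta,\min\{\tau,x^*(\delta)\}\big),\qquad U(\delta,\tau)=E_2\big(\delta,\min\{\tau,\bar x(\delta/2)\}\big).$$

**Theorem 2** (Exact range of the Bayes error) *Consider all Gaussian pairs, in all dimensions, with Bhattacharyya distance $\delta$ and contrast at most $\tau$. Their Bayes errors fill exactly the interval $[L(\delta,\tau),U(\delta,\tau)]$.*

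*In particular, if $\delta\le1/2$ then $\mathcal E\ge\Phi(-\sqrt{2\delta})$, with equality only if $\Sigma_0=\Sigma_1$. For every $\delta>1/2$, some pair violates this inequality.*

Projection cannot increase the contrast, so every $M$ satisfies
$$L(\delta_M,\xi)\le\mathcal E_M\le U(\delta_M,\xi).$$
The measure $\nu$ defining $U$ grows with $\delta$, so $U$ decreases in $\delta$. Lower bounds on $\delta_M$, such as those in [1], can therefore be substituted into $U$.

*Proof of Theorem 2* The case $\delta=0$ is trivial, so let $\delta>0$. Both endpoints are attained by definition. Shrinking $x$ to $0$ in $E_1$ and $E_2$ joins both continuously to $\Phi(-\sqrt{2\delta})$, so all intermediate values occur. It remains to prove the bounds.

**Step 1: a relaxation.** A *block* $(n,x,m)$, with real $n\ge1$, contributes to $\nu$ the density $n|w'|$ between $0$ and $x$, and an atom $m\ge0$ at $x$. Consider lists of blocks with $|x_i|\le\tau$, total mass $\delta$, and $\sum n_i\le\max(d,3)$. Define $\rho$ and $\mathcal E$ by (2) and (3).

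These lists include all the pairs on $\mathbb R^d$ under consideration. They form a finite union of compact sets on which $\mathcal E$ is continuous, so the extrema exist.

Fix an extremal list. Merge blocks with equal $x$, discard blocks of zero mass, and take $n=1$ for a block at $0$. Let $V$ be the set of remaining values $x_i$. Changing the signs of all the $x_i$ does not change $\mathcal E$.

By (1), $e^\delta\rho$ is the moment generating function of a sum $Y$ of independent variables. A block at $0$ contributes $\mathcal N(0,2m)$. Any other block contributes
$$\tfrac x2\chi^2_n(\theta^2)-\tfrac n2\operatorname{artanh}x-m/x,\tag{6}$$
with noncentrality $\theta^2$ as in (4). Each summand has positive density near $0$.

Write
$$\Lambda(\varphi)=\frac1{2\pi}\int\varphi(it)\rho(it)\,dt,\qquad h(y)=\Lambda\Big(\frac1{1-yz}\Big).$$
We have $|\rho(it)|=O(|t|^{-1/2})$, with Gaussian decay if $0\in V$. Thus $h$ is smooth for $y\ne0$, and also at $0$ if $0\in V$.

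By (2) and (3), a variation $\dot\nu$ changes $\mathcal E$ at rate $-\int h\,d\dot\nu$. We use three moves that preserve the total mass.

- **(M1)** Move mass from block $i$ to the atom of block $j$, by lowering $m_i$ or, if $m_i=0$, by lowering $|x_i|$. The rate is $h(x_i)-h(x_j)$. Either direction is allowed, so $h$ equals a constant $c$ on $V$.
- **(M2)** Vary $x_i$ with $n_iw(x_i)+m_i$ fixed. Along this path, $d\mathcal E/dx_i=-m_ih'(x_i)$. Moving a nonzero $x_i$ towards $0$ is always allowed, and makes $m_i$ positive at once. By continuity of $h'(x_i)$ along the path,
$$x_ih'(x_i)\ge0\ \text{ at a minimum},\qquad x_ih'(x_i)\le0\ \text{ at a maximum}.\tag{7}$$
If $m_i>0$ and $|x_i|<\tau$, both directions are allowed, so $h'(x_i)=0$.
- **(M3)** If $n_i>1$, lower $n_i$ and add the released mass to $m_i$. The rate is $\int_0^{x_i}(h(y)-c)w'(y)\,dy$.

These differentiations are justified by dominated convergence. For blocks away from $0$, the derivative of $\log\rho(it)$ is $O(1+|t|)$. For (M1) with a block at $0$, the Gaussian decay suffices. For (M2) at $0$, the difference quotient in (3) is dominated by $m|t|e^{-mt^2/2}$ on $|t|\le1/|x|$, and the remaining $t$ contribute $O(e^{-m/(2x^2)})$.

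**Step 2: a factorisation of $h-c$.** Assume $V\neq\{0\}$, and put
$$D(z)=\prod_{x\in V}(1-xz),\qquad f(u)=\Lambda(e^{-uz}/D).$$
Then $e^\delta f$ is the density of $Y+\sum_{x\in V}xZ_x$, where the $Z_x$ are independent standard exponentials. Each exponential adds two degrees of freedom in (6). By Lemma 1, $f$ is log-concave. It is also continuous, and $f(0)>0$.

For $y\neq0$ and a standard exponential $Z$, let
$$g(y)=\mathbb Ef(-yZ)-f(0)=\Lambda\Big(\frac{yz}{(1-yz)D}\Big).$$
The functions $1/(1-xz)$, $x\in V$, span $\{P/D:\deg P\le|V|-1\}$. Each equals $1$ at $z=0$ and has $\Lambda$-value $c$. Hence $\Lambda(P/D)=cP(0)$ for all such $P$. In particular, $c=f(0)>0$.

Now write $D(z)=D(1/y)\,yz+(1-yz)P(z)$, where $P(0)=1$ and $\deg P\le|V|-1$. Dividing by $(1-yz)D$ and applying $\Lambda$ gives
$$h(y)-c=g(y)\prod_{x\in V}(1-x/y).\tag{8}$$
Consequently, for nonzero $x\in V$,
$$xh'(x)=g(x)\prod_{x'\in V\setminus\{x\}}(1-x'/x).\tag{9}$$
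If $|V|\ge2$, then $f$ is $C^1$ and $f'(0)=-\Lambda(z/D)=0$. By log-concavity, $0$ maximises $f$. Since $f$ is integrable,
$$g(y)<0\quad\text{for all }y\ne0,\text{ whenever }|V|\ge2.\tag{10}$$

**Step 3: every minimiser is univariate.** If $|V|\ge2$, take $x\in V$ of largest modulus. Then (9) and (10) give $xh'(x)<0$, contrary to (7). So $V=\{x\}$. If $x=0$ we are done. Otherwise assume $x>0$, and note that $g(x)\ge0$ by (7) and (9).

By log-concavity, there is $u_0\ge0$ such that $f(-u)-f(0)$ is nonnegative on $[0,u_0]$ and negative beyond it. For $0<y<x$, it follows that
$$yg(y)=\int_0^\infty(f(-u)-f(0))e^{-u/y}du>e^{-u_0(1/y-1/x)}\,xg(x)\ge0.$$
By (8), $h<c$ on $(0,x)$. If $n>1$, (M3) would lower the error. Hence $n=1$.

**Step 4: the univariate problem.** For $0<x<\bar x(\delta)$, the computation in (M2) gives $\partial_xE_1=-mg(x)/x$. By (6), $g(x)$ is a positive multiple of the $\chi^2_5(\theta^2)$ density minus the $\chi^2_3(\theta^2)$ density, both evaluated at $b^2$. With $s=\theta b$, Lemma 1 shows that the ratio of these densities is
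$$\frac b\theta\,\frac{I_{3/2}(s)}{I_{1/2}(s)}=\frac{q(s)}{\theta^2},\qquad q(s)=s\coth s-1.$$
Thus $\partial_xE_1$ has the sign of $\theta^2-q(s)$. By (4), it vanishes exactly on the curve (5).

Put $F=s^2/q-q$. Then (5) reads
$$A(x)+\frac{qx^2}{1-x^2}=F,\qquad 2\delta=F-1+\sum_{j\ge1}\frac{x^{2j}}{2j(2j+1)}.\tag{11}$$
With dots denoting derivatives in $\log s$, direct differentiation gives
$$\dot q=q(F-1),\qquad \dot F=F(3-F)-2q(F-2).$$
Near $s=0$, $F=3-2s^2/15+O(s^4)$. The function $F$ cannot fall to $2$, because $\dot F=2$ there. Nor can $\dot F$ rise to $0$, because at its first zero we would have $\ddot F=-2\dot q(F-2)<0$. So $F$ strictly decreases, while $q$ increases from $0$ to $\infty$. Since $s-q\to1$, we have $F\to2$.

By (11), each $s$ determines a unique $x$, which decreases from $x_c$ to $0$. Likewise, $\delta$ strictly decreases from $\delta_c$ to $1/2$. Therefore $E_1(\delta,\cdot)$ has one interior critical point if $1/2<\delta<\delta_c$, and none otherwise.

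The signs at the ends follow from (4). As $x\to0$, we have $\theta\to\infty$ and $s=\theta^2+\delta+\frac12+o(1)$, so $\theta^2-q\to\frac12-\delta$. As $x\to\bar x(\delta)$, we have $q/\theta^2\to A(\bar x(\delta))/3$, which is below $1$ exactly when $\delta<\delta_c$.

In all three regimes, $E_1$ therefore strictly decreases on $[0,x^*]$ and strictly increases on $[x^*,\bar x]$. With Step 3, this proves the lower bound and the last two assertions.

**Step 5: the maximum.** Consider a maximiser. Let $x_1$ be an element of $V$ of largest modulus, and assume $x_1\ge0$.

Suppose first that $x_1=0$, or that the blocks at $\pm x_1$ have total multiplicity $\sum n_i\ge2$. Then $x_1\le\min\{\tau,\bar x(\delta/2)\}$, and $\nu([-v,v])\ge2w(v)$ for $v<x_1$. So $\nu([-v,v])\ge\nu^*([-v,v])$ for every $v$, where $\nu^*$ is the symmetric measure defining $U$. Since $1/(1+y^2t^2)$ decreases in $|y|$,
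$$|\rho(it)|=\exp\Big\{-\int\frac{1+t^2}{1+y^2t^2}\,\nu(dy)\Big\}\le\rho^*(it),$$
where $\rho^*$ corresponds to $\nu^*$. By (3), $\mathcal E\le U$.

We now exclude the remaining case, in which $x_1>0$, $-x_1\notin V$ and $n_1<2$. By (9) and (10), a second-largest positive value or a second-smallest negative value would have $xh'(x)>0$, contrary to (7). Hence $V\subseteq\{x_1,x_2,0\}$ with $-x_1<x_2<0$.

If $x_2$ is present, then $h'(x_2)\ne0$ and $|x_2|<\tau$, so $m_2=0$ by (M2). Also, (8) gives $h>c$ on $(x_2,0)\cup(0,x_1)$, so $n_1=n_2=1$ by (M3). If it is absent, put $x_2=0$ below. Let $m_0\geq 0$ be the atom at $0$. By (M2), $h'(0)=0$ if $m_0>0$.

Set
$$T=\tfrac12(n_1\operatorname{artanh}x_1+\operatorname{artanh}x_2)+m_1/x_1>0.$$
Differentiating (1) gives
$$\frac{\rho'(z)}{\rho(z)}+T=2m_0z+\frac{n_1x_1}{2(1-x_1z)}+\frac{x_2}{2(1-x_2z)}+\frac{m_1(1/x_1-x_1)}{(1-x_1z)^2}.$$
Let $e^\delta f_0$ be the density of $Y$. The right side, multiplied by $\rho$, is integrable on the imaginary axis and is the transform of $(u+T)f_0(u)$. So $f_0$ is continuous at $0$, and
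$$Tf_0(0)=\tfrac c2(n_1x_1+x_2)+m_1(1/x_1-x_1)\big(c+x_1h'(x_1)\big)<cT.$$
The inequality uses (7) and the fact that $\operatorname{artanh}x-x$ is odd and strictly increasing.

If $0\in V$, this contradicts $f_0(0)=h(0)=c$. Otherwise there is room for a new block $(1,0,\epsilon)$, with its mass taken from block 1. Taking the mass contributes $c\epsilon+o(\epsilon)$ to (3). The new factor $e^{-\epsilon(1+t^2)}$ contributes
$$-\int_0^\epsilon e^{-v}\,\mathbb Ef_0(\sqrt{2v}\,\zeta)\,dv=-\epsilon f_0(0)+o(\epsilon),\qquad\zeta\sim\mathcal N(0,1).$$
The error increases, which is a contradiction. ∎

The next estimate shows that the range shrinks quadratically with the contrast. For example, at $\delta=1/2$, Theorem 1 allows errors from about 0.10 to 0.30. With contrast at most $0.1$, Theorem 2 and this estimate place the error in $[0.158,0.172]$.

**Proposition 1** (Width of the range) *For $\delta>0$,*
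$$|\mathcal E-\Phi(-\sqrt{2\delta})|\le\min\big\{\sqrt\delta,\ \xi^2e^{-\delta/4}/\sqrt\delta\big\}.$$

*Proof* By Theorem 1, both $\mathcal E$ and $\Phi(-\sqrt{2\delta})$ lie in $[\frac12-\sqrt{\delta/2},\frac12]$. This gives the first bound.

For the second, assume $\xi>0$. Write $\rho(it)=e^{-u-iv}$ and $u_0=\delta(1+t^2)$. Replacing $\rho(it)$ by $e^{-u_0}$ in (3) gives $\Phi(-\sqrt{2\delta})$. By (2), $u\le u_0\le(1+\xi^2t^2)u$ and $|v|\le\xi|t|u$. Hence
$$|e^{-u}\cos v-e^{-u_0}|\le\xi^2t^2e^{-u}\max(u,u^2/2)\le8e^{-2}\xi^2t^2e^{-u/2}.$$
On $|t|\le1/\xi$ we have $u\ge u_0/2$, so this region contributes at most $\frac8{e^2\sqrt\pi}\xi^2e^{-\delta/4}/\sqrt\delta$.

Elsewhere $u\ge\delta(1+\xi^{-2})/2$, and the contribution is at most
$$\frac{2\xi}\pi e^{-\delta/2-\delta/(2\xi^2)}\le\frac2{\pi\sqrt e}\,\frac{\xi^2e^{-\delta/2}}{\sqrt\delta}.$$
The two constants sum to less than $1$. ∎

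### 3.2 QDA under Gaussian and orthogonal random projection

Let $R\in\mathbb R^{k\times d}$ have i.i.d. $\mathcal N(0,1)$ entries. The orthogonal version $R_o=(RR^T)^{-1/2}R$ has the same row space, and so gives the same error, distance and contrast. Both theorems below therefore cover both schemes.

**Theorem 3** (Range of the Bayes error under random projection) *For every $\epsilon\in(0,1)$ there is $\eta>0$, depending only on $\epsilon$, with the following property. For every Gaussian pair of effective rank $r$ and every $k\le d$, with probability at least $1-2e^{-\eta k}$,*
$$L\big(\delta_R,\tfrac kr+\epsilon\big)-e^{-\eta k}\ \le\ \mathcal E_R\ \le\ U\big(\delta_R,\tfrac kr+\epsilon\big)+e^{-\eta k}.$$

Neither the ambient dimension nor the original contrast appears. Section 4.1 shows that the whole interval with $\tau=k/r$ is reached in the limit.

**Theorem 4** (Accuracy of the equal-covariance formula) *For integers $1\le k\le r$, let $\Gamma(k,r)$ be the supremum of $\mathbb E|\mathcal E_R-\Phi(-\sqrt{2\delta_R})|$ over all Gaussian pairs of effective rank at least $r$. Then*
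$$\frac1C\Big(\frac1k+\frac kr\Big)\le\Gamma(k,r)\le C\Big(\frac1k+\frac kr\Big).$$

Thus the formula $\Phi(-\sqrt{2\delta_R})$ becomes uniformly exact precisely when $k\to\infty$ and $k/r\to0$. Its worst-case accuracy is best when $k$ is of order $\sqrt r$.

*Proof of Theorem 3* If $\delta_R>\eta k$, then $\mathcal E_R$, $L$ and $U$ all lie in $[0,e^{-\eta k}]$. By Theorem 2, it suffices to show that the event
$$\{\delta_R\le\eta k,\ \ \xi_R>k/r+\epsilon\}\tag{12}$$
has probability at most $Ce^{-k/C_\epsilon}$ for all sufficiently small $\eta$. Decreasing $\eta$ then gives the stated probability, and makes the case $k=1$ trivial. Since $\xi_R<1$, we may assume $2\le k\le r$.

Scale so that $\|\Sigma\|=1$ and $\operatorname{tr}\Sigma=r$. Then $\|\Delta\|\le1$. Also $\|\Delta\|_F\le\|\Sigma\|_F\le\sqrt r$, since $\operatorname{tr}(\Sigma_0\Sigma_1)\ge0$. Put $W=R\Sigma R^T$ and $S=R\Delta R^T$.

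The following hold on an event $\Omega$ of probability at least $1-Ce^{-k/C}$:

(a) $\|W\|\le9r$, and $\lambda_{\min}(W)\ge r/4$ if $k\le r/16$;

(b) $\|S-(\operatorname{tr}\Delta)I\|\le C(\sqrt k\|\Delta\|_F+k)$;

(c) $|\operatorname{tr}S-k\operatorname{tr}\Delta|\le Ck\|\Delta\|_F$;

(d) $\|S\|_F\ge k\|\Delta\|_F/6$.

Here (a) is Lemma 2 with $u=\sqrt k$. For (b), apply Lemma 3 with $u=4k$ on a $1/4$-net of the unit sphere of size at most $9^k$. For (c), apply it to $I_k\otimes\Delta$ with $u=k$.

For (d), let $G$ be a standard Gaussian matrix with $j$ rows, and fix $B\ne0$. Then $\|GB\|_F^2/\|B\|_F^2$ is a convex combination of $\chi^2_j$ variables. By the Jensen and Chernoff inequalities, it is below $j/4$ with probability at most $e^{-0.3j}$. Split $R$ into $R_1,R_2$, with $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ rows. Applying this bound twice in $\|S\|_F^2\ge2\|R_1\Delta R_2^T\|_F^2$ gives (d).

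The projected $x_i$ are the eigenvalues of $W^{-1/2}SW^{-1/2}$, and $\sum x_i^2\le4\delta_R$. On $\Omega$, therefore,
$$\|S\|_F\le18r\sqrt{\delta_R},\qquad\|\Delta\|_F\le Cr\sqrt{\delta_R}/k,\qquad|\operatorname{tr}\Delta|\le Cr\sqrt{\delta_R/k}.\tag{13}$$
Some eigenvalue of $S$ has modulus at most $\|S\|_F/\sqrt k$, and (b) bounds the spread of the eigenvalues. So on $\Omega$, for an absolute constant $C_0$,
$$\xi_R\le C_0\big(\sqrt{\delta_R/k}+k/r\big)\qquad\text{if }k\le r/16.\tag{14}$$

It remains to replace $C_0k/r$ by $k/r$. Put $\alpha=k/r$ and $\alpha_0=\min\{1/16,\epsilon/(2C_0)\}$. If $\alpha\ge1-\epsilon$, the event (12) is empty. If $\alpha\le\alpha_0$, then (14) excludes it on $\Omega$ for small $\eta$.

Now let $\alpha_0<\alpha<1-\epsilon$. We may assume that $\Omega\cap\{\delta_R\le\eta k\}$ is nonempty. Then (13) yields the deterministic bounds
$$\|\Delta\|_F\le C_\epsilon\sqrt{\eta r},\qquad|\operatorname{tr}\Delta|\le C\sqrt\eta\,r.$$

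Let $t=\alpha+\epsilon$, $\omega=1/(1-\alpha)$ and $B=t\Sigma\pm\Delta$. We have $\xi_R\le t$ exactly when $RBR^T\succeq0$ for both signs. The spectra of $B$ and $t\Sigma$ lie in $[t-1,2]$, on which $1+\omega a\ge\epsilon$. Write
$$\psi(a)=\frac a{1+\omega a}=a-\omega\varphi(a)^2,\qquad\varphi(a)=\frac a{\sqrt{1+\omega a}}.$$
The function $\varphi$ vanishes at $0$ and is $C_\epsilon$-Lipschitz on this interval. By the Hoffman–Wielandt inequality, the ordered spectra of $B$ and $t\Sigma$ are within Euclidean distance $\|\Delta\|_F$. Thus
$$|\operatorname{tr}\psi(B)-\operatorname{tr}\psi(t\Sigma)|\le|\operatorname{tr}\Delta|+C_\epsilon\sqrt r\,\|\Delta\|_F\le C_\epsilon\sqrt\eta\,r.$$
On the other hand,
$$\operatorname{tr}\psi(t\Sigma)-\frac k\omega\ \ge\ \frac{rt}{1+\omega t}-\frac k\omega=\frac{r\epsilon(1-\alpha)^2}{1+\epsilon}\ \ge\ \frac{r\epsilon^3}2.$$

Let $\zeta\in\mathbb R^d$ and $\zeta'\in\mathbb R^k$ be independent standard Gaussian vectors. For small $\eta$, the quadratic form $\zeta^T\psi(B)\zeta-\|\zeta'\|^2/\omega$ has mean at least $r\epsilon^3/4$. Its matrix has operator norm at most $C_\epsilon$ and Frobenius norm at most $C_\epsilon\sqrt r$. By Lemma 3, the form is nonpositive with probability at most $2e^{-r/C_\epsilon}$.

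Lemma 4, applied to both signs, now gives $\Pr\{\xi_R>t\}\le8e^{-r/C_\epsilon}$. Since $r\ge k$, this completes the proof. ∎

*Proof of the upper bound in Theorem 4* The bound decreases in $r$, so we may take $r$ to be the actual effective rank. We may also assume $2\le k\le r/16$, since the claim is otherwise trivial.

If $\sqrt{\delta_R}\le k/r$, use the first bound of Proposition 1. Otherwise, on $\Omega$, its second bound and (14) give
$$|\mathcal E_R-\Phi(-\sqrt{2\delta_R})|\le2C_0^2\Big(\frac{\sqrt{\delta_R}\,e^{-\delta_R/4}}k+\frac kr\Big)\le C\Big(\frac1k+\frac kr\Big).$$
The complement of $\Omega$ contributes at most $C/k$. ∎

The lower bound is proved in Sect. 4.2.

### 3.3 QDA under principal component analysis

PCA projects onto the $k$ leading eigenvectors of $\Sigma$. Here a large effective rank does not narrow the range in Theorem 2.

**Proposition 2** (Range of the Bayes error under PCA) *Up to an invertible linear map, every Gaussian pair on $\mathbb R^k$ is the PCA projection of pairs of arbitrarily large effective rank.*

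*Proof* Transform the pair so that its pooled covariance is $I_k$. Append $j$ independent $\mathcal N(0,1/2)$ coordinates to both classes. The effective rank becomes $k+j/2$, and PCA returns the first $k$ coordinates. ∎

## 4 Extremal examples

We now test the random projection results on classes whose projections can be described exactly. Throughout, $\Sigma=I_r$.

### 4.1 Sharpness of Theorem 3

Let $k,r\to\infty$ with $k\le r$ and $k/r\to\alpha\in(0,1]$. Take any bivariate pair of contrast below $\alpha$, with pooled covariance $I_2$, covariance half-difference $\Delta_2$ and mean difference $\mu$. In $\mathbb R^r$, use $\Delta=(\Delta_2/\alpha)\oplus0$ and mean difference $(\mu/\sqrt\alpha,0)$.

Let $G$ be the leading $2\times2$ block of $R_o^TR_o$. Apart from independent coordinates common to both classes, the projected pair has parameters
$$I_2,\qquad G^{1/2}\Delta_2G^{1/2}/\alpha,\qquad G^{1/2}\mu/\sqrt\alpha.$$
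For each unit vector $v$, the variable $v^TGv$ has the $\mathrm{Beta}(k/2,(r-k)/2)$ law, or equals $1$ if $k=r$. Hence $G\to\alpha I_2$ in probability, and $(\delta_R,\mathcal E_R)$ converges to the values of the chosen pair.

Contrast equal to $\alpha$ follows by a diagonal argument. Since bivariate pairs fill the interval in Theorem 2, every $(\delta,\mathcal E)$ with $L(\delta,\alpha)\le\mathcal E\le U(\delta,\alpha)$ is such a limit.

### 4.2 Sharpness of Theorem 4

In both examples the means are equal. Write $\gamma=\mathcal E_R-\Phi(-\sqrt{2\delta_R})$.

*One differing direction.* Let $\Delta=e_1e_1^T/2$. The projected pair has a single nonzero parameter $x=\|R_oe_1\|^2/2$, whose mean is $k/(2r)$. By (4), with $b^2=A(x)$,
$$\mathcal E_R=\tfrac12-\Phi(b\sqrt{1+x})+\Phi(b\sqrt{1-x}).$$
Hence, as $x\to0$,
$$\frac\gamma x\to\frac1{2\sqrt\pi}-\frac1{\sqrt{2\pi e}}>0.$$
Also $\gamma$ is continuous in $x$, and positive on $(0,1/2]$ by Theorem 2. So $\gamma\ge x/C$, and $\mathbb E\gamma\ge k/(Cr)$.

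*Proportional covariances.* Let $\Delta=xI_r$, where $x>0$ is chosen so that $\delta:=kw(x)=1/2$. Every projection has $x_1=\dots=x_k=x$. Thus $\gamma$ depends only on $k$, and it is positive by Theorem 2. As $k\to\infty$,
$$kx^2\to4\delta,\qquad\int y\,d\nu\sim\tfrac23\delta x,\qquad\int y^2d\nu\sim\tfrac12\delta x^2.$$
Expand (2) to second order in $x$. The bounds in the proof of Proposition 1 justify taking the limit in (3), giving
$$k\gamma\to\frac{4\delta}{2\pi}\int e^{-\delta(1+t^2)}\Big[\frac{\delta t^2}2-\frac29\delta^2t^2(1+t^2)\Big]dt=\sqrt{\frac\delta\pi}\,e^{-\delta}\,\frac{3-4\delta}{18}>0.$$
So $\gamma\ge1/(Ck)$ for all $k$. The two examples together prove the lower bound in Theorem 4. ∎

## 5 Conclusions

We determined which Bayes errors are compatible with a given Bhattacharyya distance and a given bound on the contrast. Under random projection, the ratio of the projection dimension to the effective rank takes the place of that bound. The effective rank therefore governs the tightness of the Bhattacharyya analysis, in addition to entering the bounds of [1].

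Our results assume equal priors and known parameters. Future work could treat unequal priors, more than two classes, and the optimal dependence of $\eta$ on $\epsilon$ in Theorem 3.

## Appendix A: Supplementary lemmas

**Lemma 1** (Noncentral chi-square densities [19]) *For $\theta>0$, the density of $\chi^2_n(\theta^2)$ at $b^2$ is*
$$\tfrac12e^{-(b^2+\theta^2)/2}(b/\theta)^{n/2-1}I_{n/2-1}(\theta b),$$
*where $I$ is the modified Bessel function. The density is log-concave for all real $n\ge2$ and $\theta\ge0$. Since convolution preserves log-concavity, so is the density of any nondegenerate linear combination of independent such variables and normal variables.*

**Lemma 2** (Eigenvalues of a projected covariance [20]) *Let $\|\Sigma\|=1$, $\operatorname{tr}\Sigma=r\ge k$ and $u>0$. Each of the following holds with probability at least $1-e^{-u^2/2}$:*
$$\lambda_{\max}(R\Sigma R^T)\le(\sqrt r+\sqrt k+u)^2,\qquad\lambda_{\min}(R\Sigma R^T)\ge(\sqrt r-\sqrt k-u)_+^2.$$

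**Lemma 3** (Hanson–Wright inequality [21]) *For symmetric $B$, standard Gaussian $\zeta$ and $u>0$, with probability at least $1-2e^{-u}$,*
$$|\zeta^TB\zeta-\operatorname{tr}B|\le C(\sqrt u\,\|B\|_F+u\|B\|).$$

**Lemma 4** (Positivity of a projected indefinite matrix) *Let $B$ be symmetric and $\omega>0$, with $I+\omega B\succ0$. For independent standard Gaussian $\zeta\in\mathbb R^d$ and $\zeta'\in\mathbb R^k$,*
$$\Pr\{RBR^T\not\succeq0\}\le2\Pr\{\zeta^TB(I+\omega B)^{-1}\zeta\le\|\zeta'\|^2/\omega\}.$$

*Proof* We use the following form of Gordon's inequality [17]. Suppose centred Gaussian arrays satisfy $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality when $i=i'$. Then, for any constants $c_{ij}$, the variable $\min_i\max_j(X_{ij}+c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}+c_{ij})$. This extends to continuous processes on compact index sets by approximation.

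Let $v=v_-+v_+$, where $v_-$ and $v_+$ range over the negative and positive spectral subspaces of $B$. With $B^\dagger$ the pseudoinverse,
$$\lambda_{\min}(RBR^T)=\min_{\|a\|=1,\,v_-}\ \max_{v_+}\ \big[2a^TRv-v^TB^\dagger v\big].$$
With an independent $\zeta_0\sim\mathcal N(0,1)$, take
$$X=2a^TRv+2\zeta_0\|v\|,\qquad Y=2\zeta^Tv+2\|v\|\,a^T\zeta'.$$
Their covariances differ by $4(1-a^Ta')(\|v\|\|v'\|-v^Tv')\ge0$, which vanishes when $a=a'$. So Gordon's inequality applies on $\|v_\pm\|\le K$, with constants $-v^TB^\dagger v$.

We have $Y\ge2\zeta^Tv-\omega\|v\|^2-\|\zeta'\|^2/\omega$. Almost surely, for all large $K$, the min–max for $Y$ is therefore at least
$$\zeta^TB(I+\omega B)^{-1}\zeta-\|\zeta'\|^2/\omega.$$
On $\{\zeta_0\le0\}$, the min–max for $X$ is at most $\lambda_{\min}(RBR^T)$ for all large $K$. Restricting to this event costs a factor $2$, as in [18]. Letting $K\to\infty$ proves the claim. ∎
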